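# Deciding learnability in modular arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao showed that no algorithm can tell whether a formula of arithmetic defines a hypothesis set of finite Vapnik-Chervonenkis (VC) dimension. This paper asks what happens when the same formulas are read modulo $m$. I show that the largest VC dimension a formula attains over the moduli $m\le N$ either is bounded or has order exactly $\log\log N$, $\log N/\log\log N$, or $\log N$. All four cases occur. An algorithm determines which case a formula is in, and computes the best bound when there is one. There is no restriction on quantifiers or on the number of variables.

The VC theorem says that choosing the hypothesis that best fits the data is reliable when the hypothesis set has finite VC dimension. Zhao (2018) objects that we cannot in general recognize when this condition holds. The set of formulas in addition and multiplication that have finite VC dimension over the natural numbers computes $\emptyset^{(2)}$. Related negative results are due to Schaefer (1999), Calvert (2015), Caro (2021) and Sterkenburg (2022).

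Zhao's proof codes computations into the natural numbers. But the same formulas also describe arithmetic modulo $m$. Each modulus gives a finite hypothesis set, so the question becomes whether one sample size works for all moduli and, if not, how fast the sample must grow. As far as I know, this question has not been asked.

The closest work concerns whole theories. Duret (1980) showed that some formulas have unbounded VC dimension over finite fields. Bello Aguirre (2015) studies which ultraproducts of the rings $\mathbb Z/m$ are NIP, meaning that all their formulas have finite VC dimension. Derakhshan and Macintyre (2023), answering a question of Ax (1968), show that it is decidable whether a sentence holds in every $\mathbb Z/m$. Their result lets us check any proposed bound on the VC dimension, but it does not say when to stop looking for one.

Section 1 sets up the problem and gives four examples. Section 2 states the main theorem, according to which these examples exhaust the possibilities. Section 3 returns to induction. The proofs are in the appendices.

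## 1 Statistical learning modulo $m$

Let $\varphi(x;y)$ be a first-order formula in $0,1,+,\cdot$, where $x$ and $y$ are tuples. In $\mathbb Z/m$, each value $b$ of $y$ gives a hypothesis, which classifies $a$ as positive just in case $\varphi(a;b)$ holds. A set of points is *shattered* if these hypotheses classify it in every possible way. Write $\mathrm{vc}_\varphi(m)$ for the largest size of a shattered set, and put

$$V_\varphi(N)=\max_{2\le m\le N}\mathrm{vc}_\varphi(m).$$

For fixed small error and uncertainty tolerances, the number of observations needed for learning has the order of the VC dimension (Blumer et al., 1989). By compactness, $V_\varphi$ is bounded just in case $\varphi$ is NIP in every model of the common theory of the rings $\mathbb Z/m$ (cf. Laskowski, 1992). Counting hypotheses gives

$$V_\varphi(N)\le |y|\log_2N. \tag{1}$$

Let $\omega(m)$ be the number of primes dividing $m$. Its maximum over $m\le N$ has order $\log N/\log\log N$. By the Chinese remainder theorem, we can choose the components of a residue at these primes independently. Now consider four formulas.

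The formula $x=y$ has VC dimension 1 for every modulus.

The formula "$y$ generates a maximal ideal containing $x$" defines $\omega(m)$ nonempty sets and the empty set. A point can belong to any selection of the nonempty ones. The VC dimension is therefore $\lfloor\log_2(\omega(m)+1)\rfloor$, and $V_\varphi(N)$ has order $\log\log N$.

The formula "$y$ divides $x$" shatters the $\omega(m)$ points that are 1 in one component and 0 in the others. Conversely, each point of a shattered set must have strictly smaller valuation than all the others at some prime. The VC dimension is therefore $\omega(m)$, and $V_\varphi(N)$ has order $\log N/\log\log N$.

The formula "$x-y$ is not a unit" has VC dimension 1 modulo every prime power. Nevertheless, $V_\varphi(N)$ has order $\log N$, by the matching construction in Lemma 5.

## 2 Boundedness of VC dimensions is computable

One might expect that more variables and more quantifiers would produce further rates, such as $\sqrt{\log N}$ or $\log\log\log N$. They do not.

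**Theorem 1.** *For every formula $\varphi(x;y)$ in the language of addition and multiplication, $V_\varphi(N)$ is*

$$O(1),\qquad \Theta(\log\log N),\qquad \Theta\!\left(\frac{\log N}{\log\log N}\right),\qquad\text{or}\qquad\Theta(\log N).$$

*There is an algorithm that, given $\varphi$, determines which case holds, and in the first case computes $\max_m\mathrm{vc}_\varphi(m)$.*

So, for moduli of at most $n$ bits, the worst-case sample size has order $1$, $\log n$, $n/\log n$ or $n$.

The proof has three stages. Appendix A shows that, modulo a prime $p$, a VC dimension above a computable threshold must be of order $\log p$. Appendix B extends this gap to all prime powers, with a threshold independent of the exponent. That step is a quantitative analogue, for single formulas, of Delon's (1981) transfer of NIP from a residue field to a henselian valued field. Appendix C determines how the primes interact. It uses a finite monoid, in the spirit of Tesson and Thérien's (2005) classification of regular languages by communication complexity.

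The theorem is sensitive to the language. Suppose we add the order on $\{0,\dots,m-1\}$. Then $a+b$ does not wrap around just in case $a+b\ge a$. Similarly, $ab$ does not wrap around just in case $at+a\ge at$ for all $t<b$. For each Diophantine equation we can thus write a sentence $\sigma$ saying that it has a solution with no wrapping. The formula "$\sigma$, and $y$ divides $x$" has unbounded VC dimension exactly when the equation is solvable in $\mathbb N$. By the unsolvability of Hilbert's tenth problem, boundedness becomes undecidable.

## 3 Conclusion

Zhao suggests that we may have to settle questions of learnability one case at a time. The usual way of doing better is to work in an NIP structure, such as the real field, where the answer is always yes. Modular arithmetic offers a third possibility. It contains both uniformly learnable and unlearnable families, and one procedure separates them. The procedure also finds the order of the sample size when no uniform bound exists.

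I make no claim that the procedure is efficient, and it does not tell us whether a hypothesis set contains a good hypothesis. It does show that our ability to recognize the conditions for reliable induction depends on what our formulas are about, even when the formulas are held fixed.

## Appendix A

This appendix treats prime moduli. I call the arguments $x$ of a relation or function its *rows*, and the arguments $y$ its *columns*. The *trace* of a column on a set of rows is the list of values it takes there.

The letters $C$ and $c$ denote large and small positive constants. They depend only on the formulas involved and may change between occurrences. In Appendices A and B they are computable, as are the constants implicit in "bounded", "large" and "polynomially many".

I use the following results.

**(F1)** (Sauer-Shelah; see Simon, 2015, ch. 6.) A relation of VC dimension $n$ has at most $\sum_{i\le n}\binom di\le(d+1)^n$ traces on $d$ rows. Hence columns with at least $2^{0.95d}$ traces on $d$ rows shatter at least $d/3$ of them, and Boolean combinations preserve boundedness of VC dimension. Also, if the transpose of a relation has VC dimension at least $2^n$, the relation has VC dimension at least $n$.

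**(F2)** (Haussler, 1995.) A family of VC dimension $n$ whose members pairwise differ on at least a fraction $\mu$ of a finite set has at most $3(n+1)(6/\mu)^n$ members.

**(F3)** (Chatzidakis et al., 1992; effectively, Fried et al., 1994.) Given a ring formula $\chi(x;z)$, one can compute $C$ and formulas $\chi_i(z)$, $0\le i\le|x|$, with the following property. In every $\mathbb F_p$, each $z$ for which $\chi(\mathbb F_p;z)$ is nonempty satisfies exactly one $\chi_i$, and then $p^i/C\le|\chi(\mathbb F_p;z)|\le Cp^i$.

Call $i$ the *dimension* of the set, and give the empty set dimension $-\infty$. The *complexity* of a set is the least length of a formula defining it with parameters. For bounded complexity and large $p$, dimension does not depend on the defining formula.

**Lemma 1.** *Given a complexity bound, one can compute $D$ and $c$ such that the following holds. Let $P$, $Q$ and $R\subseteq P\times Q$ be definable in $\mathbb F_p$ within that bound, and suppose $\mathrm{VC}(R)<c\log p$. Then:*

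*(a) $\mathrm{VC}(R)\le D$.*

*(b) If $P=Q$ and $R$ is symmetric and irreflexive, its largest clique has size at most $D$ or at least $cp$.*

*Proof.* Small primes are handled by increasing $D$. Write $R_b=\{a:R(a,b)\}$. Let $P_0\subseteq P$ be nonempty and of bounded complexity. Put $b\sim b'$ if $P_0\cap(R_b\triangle R_{b'})$ has smaller dimension than $P_0$. By (F3), for large $p$ this is an equivalence relation of bounded complexity.

I claim that it has a bounded number $L$ of classes. Inequivalent columns differ on at least a fraction $1/C$ of $P_0$. By (F2), there are at most $\sqrt p$ classes if $c$ is small and $p$ is large. On the other hand, the union of the classes of dimension $i$ has bounded complexity. If its dimension is $j$, the number of these classes lies between $p^{j-i}/C$ and $Cp^{j-i}$. Thus $j\le i$, which proves the claim.

(a) Suppose $P_0$ contains a shattered set of large size $d$. Some class has at least $2^d/L$ traces on it, and so shatters $d/3$ of its points. These points all lie in $P_0\cap(R_b\triangle R_{b'})$ for some $b\sim b'$. This set has bounded complexity and smaller dimension than $P_0$. Starting from $P$, the descent can be repeated at most $|x|+1$ times. This bounds the original $d$.

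(b) Suppose $P_0$ contains a clique of large size $d$. Some class $Y$ contains at least $d/L$ of its members. Let $b$ be one of them. Then $P_1=P_0\cap Y\cap R_b$ contains at least $d/L-1$ members of the clique. If $\dim P_1<\dim P_0$, repeat the argument with $P_1$. If the original clique is large enough, we reach a stage with $\dim P_1=\dim P_0$.

At that stage, the points of $P_1$ not adjacent to a given $b'\in P_1$ lie in $P_0\cap(R_b\triangle R_{b'})$. There are at most $C|P_1|/p$ of them. Choosing points greedily gives a clique of size at least $p/C$. □

## Appendix B

This appendix treats prime powers. Regard $\mathbb Q_p$ as a structure with sorts for the field, the residue field and the value group with $\infty$. It has the valuation $v$ and the angular component $\mathrm{ac}(t)=p^{-v(t)}t\bmod p$, with $\mathrm{ac}(0)=0$. Write $\pi=p^k$, where $k\ge1$. Ring formulas are evaluated on tuples from $\mathbb Z_p$ by reducing modulo $\pi$.

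**(F4)** (Pas, 1989.) For large $p$, a formula $\chi(z,\xi,\alpha)$, with variables from the three sorts respectively, is equivalent in $\mathbb Q_p$ to

$$\bigvee_j\ \eta_j(vg(z),\alpha)\wedge\theta_j(\mathrm{ac}\,g(z),\xi).$$

Here $g$ is a tuple of integer polynomials, the $\theta_j$ are ring formulas, and the $\eta_j$ are Presburger formulas forming a partition, all independent of $p$.

The equivalence can be found by searching for a proof from the axioms for residue characteristic zero, and the proof gives a threshold for $p$. Note that, for fixed $z$, the sets $\{\xi:\chi(z,\xi,\alpha)\}$ have bounded complexity in $\mathbb F_p$. Only boundedly many of them arise as $\alpha$ varies.

A *condition* is a formula in one field variable, evaluated at $\pi=p^k$. Ring sentences about $\mathbb Z/p^k$ are examples. Call a condition *recurrent* if, for infinitely many $p$, it holds for some $k$.

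**(F5)** Recurrence is decidable. A recurrent condition holds for one fixed $k$ and a set of primes of positive natural density. A nonrecurrent condition fails for all $p$ above a computable bound.

Indeed, for large $p$, (F4) turns a condition into a Boolean combination of Presburger statements about $k$ and sentences about $\mathbb F_p$. By Ax (1968), a sentence about $\mathbb F_p$ is equivalent, outside a computable finite set of primes, to a computable Chebotarev condition. Chebotarev's density theorem gives the rest.

**(F6)** Presburger arithmetic and each single $\mathbb Q_p$ are decidable and NIP (Ax and Kochen, 1965; Simon, 2015, App. A). In particular, for fixed $p$, every ring formula has VC dimension in $\mathbb Z/p^k$ bounded independently of $k$.

Fix a ring formula $\psi(x;y)$. In Lemmas 2–4, $p$ is large and $k$ is arbitrary. Put $v_K(t)=\min(v(t),K)$. Let $\mathrm{ac}_K(t)$ be $\mathrm{ac}(t)$ if $v(t)<K$, and 0 otherwise.

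**Lemma 2.** *One can compute an integer $C_0$, polynomials $f_1,\dots,f_r\in\mathbb Z[x,y,\pi]$, a Presburger partition $(\eta_j)$ and ring formulas $\theta_j$ such that, with $K=C_0k+1$,*

$$\psi(a;b)\iff\bigvee_j\eta_j(v_Kf(a,b))\wedge\theta_j(\mathrm{ac}_Kf(a,b)). \tag{2}$$

*Proof.* By (F4) there is such a description, without truncation, in terms of nonzero polynomials $g_i(x,y,\pi)$. Expand $g_i(x+\pi u,y+\pi w,\pi)$ as a polynomial in $u,w$. Let $f$ list the coefficients of all these expansions.

A monomial of highest degree in $x,y$ in $g_i$ contributes a coefficient that is a nonzero polynomial in $\pi$ alone. So, at any $(a,b)$, the least valuation $\gamma_i$ of a coefficient of the $i$th expansion is at most $C_0k$, for suitable $C_0$. Divide that expansion by $p^{\gamma_i}$ and reduce modulo $p$. The result is a nonzero polynomial $G_i$. Its nonzero coefficients are entries of $\mathrm{ac}_Kf(a,b)$, selected by Presburger conditions on $v_Kf(a,b)$.

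Since $p$ is large, there is a point $(\bar u,\bar w)$ where no $G_i$ vanishes. At any lift of any such point, $g_i(a+\pi u,b+\pi w,\pi)$ has valuation $\gamma_i$ and angular component $G_i(\bar u,\bar w)$. Adding multiples of $\pi$ does not change the truth of $\psi$. Substituting these values into the original description, and quantifying existentially over such $(\bar u,\bar w)$, gives (2). □

Let $x^*$ be the vector of all monomials in $x$ up to the largest degree of the $f_i$, and let $n$ be its length. Define $y^*$ likewise. Each $f_i$ is a bilinear form in $x^*,y^*$ with coefficients in $\mathbb Z_p$.

Let $\Lambda,\Lambda'$ be $\mathbb Z_p$-modules of integral vectors of these two lengths, and let $\gamma_i$ be the minimum of $v_Kf_i$ on $\Lambda\times\Lambda'$. If $a^*\in\Lambda$ and $b^*\in\Lambda'$, write $\bar a,\bar b$ for their images in $\Lambda/p\Lambda$ and $\Lambda'/p\Lambda'$. Call $(a,b)$ *generic* if $v_Kf_i(a,b)=\gamma_i$ for all $i$. The *residual relation* has all the $\bar a$ as rows and all the $\bar b$ as columns, and is given by

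$$R=\{(\bar a,\bar b):(a,b)\text{ is generic and }\psi(a;b)\}.$$

**Lemma 3.** *Genericity, and the truth of $\psi$ on generic pairs, depend only on $(\bar a,\bar b)$. In bases of $\Lambda,\Lambda'$, the relation $R$ and its sets of rows and columns have bounded complexity in $\mathbb F_p$. Moreover, $\mathrm{VC}(R)\le3\,\mathrm{vc}_\psi(p^k)+C$.*

*Proof.* If $\gamma_i<K$, then $p^{-\gamma_i}f_i$ induces a bilinear form $\bar f_i$ on the quotients. A pair is generic just in case the product of these forms is nonzero on it. For such a pair, $\mathrm{ac}_Kf_i(a,b)$ is $\bar f_i(\bar a,\bar b)$ if $\gamma_i<K$, and is 0 otherwise. The index $j$ in (2) is fixed by the $\gamma_i$. The sets of rows and columns have bounded complexity by (F4), with the bases as parameters. This proves the first two claims.

Nongenericity is the vanishing of a polynomial of bounded degree in boundedly many variables, so it has bounded VC dimension. Suppose $R$ shatters $d$ rows, with $d$ large. By (F1), some collection of columns with a common genericity trace shatters $d/3$ of these rows. Each such row is $R$-related to one of these columns, and hence is generic with all of them. So $\psi$ shatters lifts of these rows. □

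**Lemma 4.** *Given $t$, one can compute $d$ such that, if $\mathrm{vc}_\psi(p^k)\ge d$, some residual relation has VC dimension at least $t$.*

*Proof.* Take $d$ rows shattered by $2^d$ columns, all lifted to $\mathbb Z_p$. Let $U$ consist of the vectors $a^*$ of these rows and the standard basis of $\mathbb Q_p^n$.

First we remove cancellation. For each column $b$ and each $i$, I claim there is a basis $u_1,\dots,u_n\in U$, with coordinate functions $g_1,\dots,g_n$, such that

$$vf_i(u,b^*)=\min_l\big(vg_l(u)+vf_i(u_l,b^*)\big)\qquad(u\in U). \tag{3}$$

Let $w(u)=vf_i(u,b^*)$, with $\infty$ replaced by a very large integer. By Nakayama's lemma, the module generated by the vectors $p^{-w(u)}u$ has a basis among them. For the corresponding $u_l$ we have $vg_l(u)+w(u_l)\ge w(u)$. Together with the ultrametric inequality, this gives (3) when $f_i(u,b^*)\ne0$. When $f_i(u,b^*)=0$, it forces $g_l(u)=0$ whenever $f_i(u_l,b^*)\neq0$, since $U$ contains only finitely many bases. So (3) holds in that case too.

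There are at most $(d+n)^{nr}$ choices of bases for all the $i$. Keep the columns that share the most frequent choice, written $u_{il},g_{il}$. For arbitrary integral tuples $x,y$, let $\alpha(x)$ and $\xi(x)$ list the valuations and angular components of the $g_{il}(x^*)$. Let $\beta(y)$ and $\zeta(y)$ do the same for the $f_i(u_{il},y^*)$. Put

$$\mu_i=\min_l(\alpha_{il}+\beta_{il}),\qquad I_i=\{l:\alpha_{il}+\beta_{il}=\mu_i<\infty\},\qquad \rho_i=\sum_{l\in I_i}\xi_{il}\zeta_{il}.$$

If $I_i$ is empty, then $f_i(x,y)=0$. Otherwise $vf_i(x,y)=\mu_i$ just in case $\rho_i\ne0$, and then $\mathrm{ac}f_i(x,y)=\rho_i$. By (3), on our rows and remaining columns, $\rho_i\ne0$ whenever $I_i$ is nonempty.

Next we make the valuations constant. Let the *type* of $(x,y)$ consist of the sets $I_i$, the set $\{i:\mu_i<K\}$, and the index $j$ for which $\eta_j$ holds of $(\min(\mu_i,K))_i$. The type is given by fixed Presburger formulas in $\alpha(x),\beta(y),k$. By (F6) and (F1), it has polynomially many traces on our rows. By (F4), the sets

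$$P(\alpha)=\{\xi(x):\alpha(x)=\alpha\},\qquad Q(\beta)=\{\zeta(y):\beta(y)=\beta\}$$

take boundedly many values.

We can therefore keep at least $2^d/(d+1)^C$ columns with a common trace of types and a common $Q(\beta(b))$. They shatter $d/3$ rows. For large $d$, some $t$ of these rows have a common type and a common $P(\alpha(a))$. Keep these rows, and fix a remaining row $a_0$ and column $b_0$.

Replace each row $a$ by $a'$ with $\alpha(a')=\alpha(a_0)$ and $\xi(a')=\xi(a)$. This is possible because $\xi(a)\in P(\alpha(a))=P(\alpha(a_0))$. Replace each column $b$ by $b'$ in the same way. The pair $(a',b')$ has the same type and the same $\rho_i$ as $(a,b)$. By (2), $\psi$ has the same truth value on both. Also $vf_i(a',b')=vf_i(a_0,b_0)$ for all $i$.

Let $\Lambda,\Lambda'$ be generated by the monomial vectors of the new rows and columns. Every pair $(a',b')$ is then generic, so $\mathrm{VC}(R)\ge t$. □

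**Proposition 1.** *One can compute $D,c$ such that, for all $p$ and $k$, either $\mathrm{vc}_\psi(p^k)\le D$ or $\mathrm{vc}_\psi(p^k)\ge c\log p$.*

*Proof.* Apply Lemma 4 with $t$ above the threshold of Lemma 1(a) for residual relations. If $\mathrm{vc}_\psi(p^k)\ge d$, some residual relation has VC dimension at least $c\log p$. Lemma 3 transfers this to $\psi$. Small primes are handled by decreasing $c$. □

A *matching* of size $L$ for $\psi$ is a list $(a_i,b_i)_{i\le L}$ such that $\psi(a_i;b_j)$ holds just in case $i=j$. Matchings also have a gap.

**Proposition 2.** *Suppose we are given a bound on $\mathrm{vc}_\psi(p^k)$ for all large $p$ and all $k$. One can compute a condition $\sigma_\psi$ with the following property for large $p$. If $\sigma_\psi$ holds, $\psi$ has a matching of size at least $cp$ in $\mathbb Z/p^k$. If it fails, every matching has size at most $C^k$.*

*Proof.* Join $(a,b)$ to $(a',b')$ when they form a matching of size two. This defines a graph $G(z;z')$ whose cliques of size at least two are the matchings of those sizes. By (F1), $G$ has bounded VC dimension.

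Apply Lemmas 2 and 3 to $G$, with $\Lambda=\Lambda'$. The intersection of $R$ with its transpose is symmetric and irreflexive, and has bounded complexity and bounded VC dimension. Let $D$ be its threshold in Lemma 1(b). Let $\sigma_\psi$ say that, for some $\Lambda$, there are $z_0,\dots,z_D$ such that $(z_i,z_j)$ is generic and satisfies $G$ whenever $i\ne j$. This is first-order, because $\Lambda$ has at most $n$ generators and the $\gamma_i$ are attained on pairs of generators. If $\sigma_\psi$ holds, Lemma 1(b) gives a residual clique of size at least $cp$, which lifts to a clique of $G$.

Conversely, put $\varepsilon=1/((2r+1)(D+1)^2)$. Let $X$ be a clique, lifted to $\mathbb Z_p$, with $|X|\ge\varepsilon^{-nK-1}$. It suffices to derive $\sigma_\psi$.

Consider the modules $\Lambda$ with $p^K\mathbb Z_p^n\subseteq\Lambda\subseteq\mathbb Z_p^n$. Write $p^{\ell(\Lambda)}$ for the index of $\Lambda$, and put $X_\Lambda=\{z\in X:z^*\in\Lambda\}$. Choose $\Lambda$ maximizing $|X_\Lambda|\varepsilon^{-\ell(\Lambda)}$. Since $\ell(\Lambda)\le nK$, we have $|X_\Lambda|\ge1/\varepsilon$. By maximality, every proper submodule of $\Lambda$ containing $p^K\mathbb Z_p^n$ accounts for at most a fraction $\varepsilon$ of $X_\Lambda$.

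Suppose $\gamma_i<K$. The $u\in\Lambda$ with $vf_i(u,u')>\gamma_i$ for all $u'\in\Lambda$ form such a submodule. For any other $u\in\Lambda$, so do the $u'\in\Lambda$ with $vf_i(u,u')>\gamma_i$. Hence two independent random members of $X_\Lambda$ are equal or nongeneric with probability at most $(2r+1)\varepsilon$. By the union bound, some $D+1$ members witness $\sigma_\psi$. □

## Appendix C

This appendix proves Theorem 1. By Feferman and Vaught (1959), one can compute from $\varphi$ an integer $T\ge1$, formulas $\psi_1(x;y),\dots,\psi_r(x;y)$ forming a partition, and a set $F\subseteq\{0,\dots,T\}^r$ such that

$$\mathbb Z/m\models\varphi(a;b)\iff H_m(a,b)\in F.$$

The $i$th entry of $H_m(a,b)$ counts, up to $T$, the prime-power components of $\mathbb Z/m$ in which $\psi_i(a;b)$ holds. Add such vectors with truncation at $T$.

Let $\mathcal K$ be the set of all values $H_m(a,b)$, together with 0 for $m=1$. Let $M_1$ be the monoid generated by the unit vectors of those $i$ for which $\exists x\exists y\,\psi_i$ is recurrent. A recurrent $\psi_i$ can always be realized at a fresh prime, so $\mathcal K+M_1\subseteq\mathcal K$. Both sets are computable: use (F5) for large primes and (F6) for the finitely many others.

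Identify $s,s'\in M_1$ when

$$\kappa+s\in F\iff\kappa+s'\in F\qquad\text{for all }\kappa\in\mathcal K.$$

This is a congruence. Let $M$ be the quotient monoid. If $m$ has only large prime factors, let $h(a,b)\in M$ be the class of $H_m(a,b)$. Then $h=\sum_{p\mid m}h_p$, where $h_p$ is the contribution of the component at $p$.

In $M$ we have $(T+1)t=Tt$ for every $t$. Write $s\le s'$ if $s'=s+t$ for some $t$. This order is antisymmetric: if $s=s+t+t'$, then $s=s+T(t+t')$, and so $s+t=s$.

Say that $s$ *absorbs* $t$ if $s+t=s$. Let $e(s)$ be the sum of $Tt$ over all $t$ absorbed by $s$. It is idempotent, it is absorbed by $s$, and it absorbs exactly what $s$ does. For an idempotent $e$, call $p$ *$e$-exceptional* for $(a,b)$ if $e$ does not absorb $h_p(a,b)$. A sum absorbs every value occurring in it at least $T$ times. So, with $B=T|M|$,

$$h(a,b)=s\ \Longrightarrow\ \text{at most $B$ primes are $e(s)$-exceptional for }(a,b). \tag{4}$$

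For $\kappa\in\mathcal K$, let $\varphi_\kappa$ say, in a prime-power component, that $\kappa+H_{p^k}(x,y)\in F$. Let $E_e$ say, at large primes, that $e$ does not absorb $h_p(x,y)$. Both are disjunctions of some of the $\psi_i$. Consider the following tests, in which $e$ ranges over idempotents.

**(Ia)** Some $\varphi_\kappa$ has unbounded VC dimension over prime powers.

**(Ib)** Test (Ia) fails, and some condition $\sigma_{E_e}$ from Proposition 2 is recurrent.

**(II)** For some $e$, it is recurrent that there are $a,a',b,b'$ such that $e$ absorbs $h_p(a,b)$ and $h_p(a,b')$, but $e+h_p(a',b)\ne e+h_p(a',b')$.

**(III)** The same as (II), with rows and columns exchanged.

All four are decidable by (F5). For (Ia), Proposition 1 and (F6) show that unboundedness is equivalent to recurrence of "$\varphi_\kappa$ shatters $D+1$ points". For (Ib), note that the truth values of the $\varphi_\kappa$ determine $h_p$. So, if (Ia) fails, we can compute $C$ such that, for large $p$,

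$$h_p\text{ has at most }(d+1)^C\text{ traces on any $d$ rows}. \tag{5}$$

Proposition 2 therefore applies to $E_e$.

**Lemma 5.** *For large $N$, tests (Ia) and (Ib) each imply $V_\varphi(N)\ge c\log N$. Test (II) implies $V_\varphi(N)\ge c\log N/\log\log N$. Test (III) implies $V_\varphi(N)\ge c\log\log N$.*

*Proof.* In each case (F5) supplies a fixed $k$ and, for large $X$, at least $cX/\log X$ suitable primes in $(X,2X]$. We use moduli $m_0m$, where $m_0$ is fixed and $m$ is a product of $k$th powers of these primes. Then $\log(m_0m)=O(X)$, so we may take $X=c\log N$.

For (Ia), realize $\kappa$ in $\mathbb Z/m_0$ and hold that component of all rows and columns fixed. With a single suitable prime, Proposition 1 gives $\mathrm{vc}_\varphi(m_0p^k)\ge c\log p$. Since only one prime is used, here we take $X=\frac12(N/m_0)^{1/k}$ instead.

For the other tests, it suffices to shatter rows using two distinct values $s,s'$ of $t+h$, for some fixed $t\in M$. Indeed, choose $\kappa$ separating $s$ from $s'$, add to it a representative of $t$, and realize the sum in $\mathbb Z/m_0$. Then $\varphi$ distinguishes the two values.

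Suppose (Ib) holds. At each suitable prime, $E_e$ has a matching of size at least $cX$. Losing only constant factors in the number of primes and the size of the matchings, we may assume that $h_p$ has the same value $t$ on all matched pairs. Let $j\geq0$ be largest such that $s=e+jt$ differs from $s'=s+t$. For rows and columns assembled from these matchings, $s+h$ equals $s'$ if they use the same index at some prime. Otherwise it equals $s$.

Take $g=2^n$ of the primes, with $g$ of order $X/\log X$, and label them by the subsets $A$ of $\{1,\dots,n\}$. Each matching has more than $g$ pairs. For $i\le g$ and $l\le n$, let row $(i,l)$ use index $i$ at prime $A$ if $l\in A$, and index $g+1$ otherwise. For each bijection $\tau$ from the subsets to $\{1,\dots,g\}$, take the column using index $\tau(A)$ at prime $A$. It has value $s'$ exactly on $\{(\tau(A),l):l\in A\}$, and this set determines $\tau$. For large $n$ we get $g!\ge2^{0.95gn}$ traces on $gn$ rows. By (F1), at least $gn/3\ge cX$ rows are shattered. (The extra logarithm resembles the one that Eisenstat and Angluin (2007) found for unions of hypotheses.)

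Suppose (II) holds. We may assume that the two unequal values are the same at all the chosen primes. For each prime, take the row that is $a'$ there and $a$ elsewhere. Let columns choose $b$ or $b'$ freely at each prime. The value of $e+h$ on a row reads off the choice at that row's prime. So at least $cX/\log X$ rows are shattered.

For (III), apply this construction to the transpose and use (F1). □

For the upper bounds, call a prime large only if it also exceeds the bounds in (F5) for all the tests that fail. Suppose $\varphi$ shatters $d$ rows modulo some $m\le N$. By (F6), the components at small primes contribute polynomially many traces. Their count vector lies in $\mathcal K$, and together with the sum $h$ over the large primes it determines $\varphi$. Hence

$$h\text{ has at least }2^d/(d+1)^C\text{ traces on these rows}. \tag{6}$$

From now on, $p$ ranges over the large primes dividing $m$. Let $\omega$ be their number and $k_p$ their exponents. We may assume that $d$ is large, so that $\omega\ge1$.

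**Lemma 6.** *If (Ia) and (Ib) fail, then $d=O(\log N/\log\log N)$.*

*Proof.* Suppose a family of $M$-valued functions on $d$ points has more than $\sum_{i\le n}\binom di|M|^{2i}$ members. Haussler and Long (1995) show that there are then more than $n$ points, each with a pair of distinct values, on which the family realizes every choice from these pairs. Apply this to (6) and select the most frequent pair. We obtain $d'\ge cd$ rows and values $s\ne s'$ such that every $\{s,s'\}$-valued pattern on these rows is a trace of $h$. By antisymmetry we may assume $s'\not\le s$. With $e=e(s)$, we have $e+s=s\ne e+s'$.

Choose a uniformly random subset $S$ of these rows, and a column $b$, depending only on $S$, with value $s$ on $S$ and $s'$ elsewhere. Let $\tau_p$ be the trace of $e+h_p(\cdot,b)$. Let $Z_p$ be its *support*, the set of rows where it differs from $e$. The $\tau_p$ determine $S$, so their Shannon entropies in bits satisfy

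$$d'\le\sum_p\mathrm{Ent}(\tau_p). \tag{7}$$

Let $L_p$ be one more than the largest size of a matching for $E_e$ at $p$ using these rows. (This is a version of the star number of Hanneke and Yang, 2015.) Consider all possible supports of size at most $n$. In a minimal subfamily with the same union, each support has a row belonging to no other, and this gives a matching. So the union has at most $L_pn$ rows. By (5), at most $(L_pn+1)^C$ traces have support of size at most $n$.

A random variable in $\mathbb N$ with mean $\mu$ has entropy $O(\log(2+\mu))$. Conditioning on $|Z_p|$ therefore gives

$$\mathrm{Ent}(\tau_p)\le C\log(2L_p)+C\log(2+\mathbb E|Z_p|).$$

Put $n_p=\mathbb E|Z_p\cap S|$. By (4), $\sum_pn_p\le Bd'$. By Hoeffding's inequality, a fixed set of $n$ rows has fewer than $n/4$ members in $S$ with probability at most $\exp(-n/8)$. Summing over the possible supports,

$$\mathbb E|Z_p|\le4n_p+\sum_{n\ge1}n(L_pn+1)^C\exp(-n/8)\le4n_p+(2L_p)^C.$$

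Substituting in (7) and using concavity,

$$d'\le C\sum_p\log(2L_p)+C\omega\log(2+Bd'/\omega).$$

The last term is at most $d'/2+O(\omega)$. Hence $d=O\big(\sum_p\log(2L_p)\big)$.

By (1), $L_p\le d+1=O(\log N)$. So the primes below $\sqrt{\log N}$ contribute $O(\sqrt{\log N}\log\log N)$ to this sum. Since (Ib) fails, we also have $\log(2L_p)=O(k_p)$. The exponents of the remaining primes sum to at most $2\log N/\log\log N$, which proves the lemma. □

**Lemma 7.** *If (Ia) and (II) fail, then $d=O(\log\log N)$. If (III) also fails, then $d=O(1)$.*

*Proof.* Given a column $b$, choose for each value $s$ in its trace a row $a_s$ with $h(a_s,b)=s$. Let $X_s$ be the set of $e(s)$-exceptional primes for $(a_s,b)$. The *record* of $b$ lists these values $s$, the rows $a_s$, the sets $X_s$, and the traces of $h_p(\cdot,b)$ for $p\in X_s$. By (4) and (5), there are at most $((d+1)(\omega+1))^C$ records.

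Suppose $b,b'$ have the same record. Take a row $a$, and put $s=h(a,b)$ and $e=e(s)$. Then

$$e+h_p(a,b)=e+h_p(a,b') \tag{8}$$

for every $p$. For $p\in X_s$, this follows from the record. For $p\notin X_s$, the idempotent $e$ absorbs both $h_p(a_s,b)$ and $h_p(a_s,b')$, so it follows from the failure of (II).

Summing (8) gives $s=e+h(a,b')$, so $h(a,b')\le h(a,b)$. Exchanging $b$ and $b'$ gives equality. Thus the record determines the trace. By (6), $d=O(\log(\omega+1))=O(\log\log N)$.

Now suppose (III) fails too. For an idempotent $e$ and two of our rows, let $\Delta_e(a,a')$ be the set of primes at which the functions $e+h_p(a,\cdot)$ and $e+h_p(a',\cdot)$ differ. Let $\Pi$ be the union of those sets $\Delta_e(a,a')$ that have size at most $2B$. Then $|\Pi|\le Cd^2$.

If $h(a,b)=h(a_s,b)=s$ and $e=e(s)$, the failure of (III) shows that every prime in $\Delta_e(a,a_s)$ is $e$-exceptional for $(a,b)$ or for $(a_s,b)$. By (4), $\Delta_e(a,a_s)\subseteq\Pi$.

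Modify the record by replacing $X_s$ with $X_s\cap\Pi$, and by including the element $\sum_{p\notin\Pi}h_p(a_s,b)$ of $M$. There are now at most $(d+1)^C$ records. For two columns with the same record, (8) still holds for $p\in\Pi$. For the other primes together,

$$e+\sum_{p\notin\Pi}h_p(a,b)=e+\sum_{p\notin\Pi}h_p(a_s,b)=e+\sum_{p\notin\Pi}h_p(a_s,b')=e+\sum_{p\notin\Pi}h_p(a,b').$$

So the record again determines the trace, and (6) bounds $d$. □

**Theorem.** *$V_\varphi(N)$ is bounded or has order $\log\log N$, $\log N/\log\log N$ or $\log N$. The case, and the maximum in the bounded case, can be computed from $\varphi$.*

*Proof.* Run the four tests. By (1) and Lemmas 5–7:

- if (Ia) or (Ib) holds, the order is $\log N$;
- otherwise, if (II) holds, it is $\log N/\log\log N$;
- otherwise, if (III) holds, it is $\log\log N$;
- otherwise, $V_\varphi$ is bounded.

In the last case, use the decision procedure of Derakhshan and Macintyre (2023) to find the least $d$ such that "$\varphi$ shatters no $d+1$ points" holds in every $\mathbb Z/m$. □

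## Bibliography

Ax, J. (1968). The elementary theory of finite fields. *Annals of Mathematics*, 88:239–271.

Ax, J. and Kochen, S. (1965). Diophantine problems over local fields II. *American Journal of Mathematics*, 87:631–648.

Bello Aguirre, R. I. (2015). Generalised stability of ultraproducts of finite residue rings. arXiv:1503.04454.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965.

Calvert, W. (2015). PAC learning, VC dimension, and the arithmetic hierarchy. *Archive for Mathematical Logic*, 54:871–883.

Caro, M. C. (2021). From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382.

Chatzidakis, Z., van den Dries, L., and Macintyre, A. (1992). Definable sets over finite fields. *Journal für die reine und angewandte Mathematik*, 427:107–135.

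Delon, F. (1981). Types sur $\mathbb C((X))$. *Groupe d'étude de théories stables*, 2, exposé 5.

Derakhshan, J. and Macintyre, A. (2023). Decidability of the class of all the rings $\mathbb Z/m\mathbb Z$: a problem of Ax. *Forum of Mathematics, Sigma*, 11.

Duret, J.-L. (1980). Les corps faiblement algébriquement clos non séparablement clos ont la propriété d'indépendance. In *Model Theory of Algebra and Arithmetic*, Lecture Notes in Mathematics 834. Springer.

Eisenstat, D. and Angluin, D. (2007). The VC dimension of $k$-fold union. *Information Processing Letters*, 101:181–184.

Feferman, S. and Vaught, R. L. (1959). The first order properties of products of algebraic systems. *Fundamenta Mathematicae*, 47:57–103.

Fried, M. D., Haran, D., and Jarden, M. (1994). Effective counting of the points of definable sets over finite fields. *Israel Journal of Mathematics*, 85:103–133.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602.

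Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232.

Haussler, D. and Long, P. M. (1995). A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71:219–240.

Laskowski, M. C. (1992). Vapnik-Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45:377–384.

Pas, J. (1989). Uniform $p$-adic cell decomposition and local zeta functions. *Journal für die reine und angewandte Mathematik*, 399:137–172.

Schaefer, M. (1999). Deciding the Vapnik-Červonenkis dimension is $\Sigma^p_3$-complete. *Journal of Computer and System Sciences*, 58:177–182.

Simon, P. (2015). *A Guide to NIP Theories*. Cambridge University Press.

Sterkenburg, T. F. (2022). On characterizations of learnability with computable learners. arXiv:2202.05041.

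Tesson, P. and Thérien, D. (2005). Complete classifications for the communication complexity of regular languages. *Theory of Computing Systems*, 38:135–159.

Zhao, K. (2018). A statistical learning approach to a problem of induction. Draft of December 7, 2018.
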